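\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zd}{Z_N^{\rm d}}
\newcommand{\Zc}{Z_N^{\rm c}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Tracy-Widom universality at the Douglas-Kazakov transition:
discrete Coulomb gases and Wilson's action on fine lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the Douglas-Kazakov transition, continuum Yang-Mills theory on a sphere crosses over
from weak to strong coupling through the Tracy-Widom distribution $F_2$. The known proofs
use the fact that its partition function is a determinant. We obtain the same crossover in
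models without this structure. We first consider discrete Coulomb gases with Dyson index
$2$, an analytic potential and an analytic repulsive pair interaction, whose equilibrium
density is one-cut regular and touches the density of the lattice. In the double scaling
limit each point of contact contributes a Fredholm determinant, which is $F_2$ for a
quadratic contact. This covers $q$-deformed Yang-Mills theory. Our main result concerns
$U(N)$ lattice gauge theory with Wilson's action on a sphere with $L$ plaquettes. For every
fixed and sufficiently large $L$, we prove that within $O(N^{-2/3})$ of a critical area the
partition function is asymptotically an analytic factor times $F_2$. The proof rests on an
exact Coulomb gas formula and an exact recursion relation for the character coefficients of
Wilson's action.
\end{abstract}

\section{Introduction}

In 1980, Gross and Witten~\cite{GW} and Wadia~\cite{Wadia} found that $U(N)$ gauge theory
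on a single plaquette has a third order phase transition at $N=\infty$. Douglas and
Kazakov~\cite{DK} later found another one in the continuum theory on a sphere of area $A$.
Up to an elementary factor, the partition function of that theory is
\begin{equation}\label{eq:DK}
\sum_{h\in\mathbb{L}^N}\Delta(h)^2\,e^{-\frac{A}{2N}\sum_i h_i^2},\qquad
\Delta(h)=\prod_{i<j}(h_i-h_j),\qquad \mathbb{L}=\mathbb{Z}+\tfrac{N+1}{2}.
\end{equation}
If the sum is replaced by an integral, one gets the Gaussian Unitary Ensemble (GUE), and
the points $h_i/N$ follow a semi-circle of height $\sqrt A/\pi$. Distinct points of
$\mathbb{L}/N$ cannot have density above $1$, so the replacement fails beyond $A=\pi^2$.

For large but finite $N$, both transitions are rounded over a window of width $N^{-2/3}$.
In this window, known as the double scaling limit, the free energy is governed by the
Painlev\'e II equation~\cite{PS,GM}. Nadal and Majumdar~\cite{NM} carried the method of
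Gross and Matytsin~\cite{GM} over to the GUE with a hard wall. They stressed that the three
problems share one crossover function, the Tracy-Widom distribution~\cite{TW}
\[
F_2(s)=\det(1-\mathbf{H}_s^2),\qquad \mathbf{H}_s(u,v)={\rm Ai}(s+u+v)
\quad\text{on } L^2(0,\infty);
\]
see also~\cite{FMS}. Rigorous results were obtained for the single plaquette
in~\cite{BDJ}, and for the Gaussian sum \eqref{eq:DK} in~\cite{Liechty,BL,LW,LM}.

In all three problems the partition function is a Toeplitz or a Hankel determinant. One may
therefore ask whether $F_2$ is a property of the transition or only of these determinantal
models. The most natural test is the lattice gauge theory of which \eqref{eq:DK} is the
continuum limit.

\medskip
\noindent{\bf Wilson's action:} Take a cellular decomposition of the sphere with $L$ faces
(plaquettes), and give each the area $a=A/L$. Put a Haar distributed matrix $U_e\in U(N)$
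on each edge, and let $U_f$ be the product around the face $f$. The partition function is
\begin{equation}\label{eq:Wilson}
Z_{N,L}(A)=\int\prod_e dU_e\,\prod_f\exp\Big(\frac Na\re\Tr U_f\Big).
\end{equation}
It depends on the decomposition only through $L$. The case $L=2$ is the Gross-Witten-Wadia
model. For $L=3,4$ the leading order of the free energy was computed
in~\cite{BRT,Friedan}. The limit $L\to\infty$ at fixed $N$ leads to the continuum theory
(see~\cite{DN} for a general theorem), but it gives no information on $N\to\infty$ at
fixed $L$. As far as we know, no double scaling limit has been established for any $L>2$.

\begin{theorem}\label{th:W}
There is $L_0$ such that the following holds for each fixed $L\ge L_0$. There exist numbers
\[
A_c=\pi^2-\frac{\pi^4}{4L}+O(L^{-2}),\qquad \gamma_L=\frac{2^{2/3}}{\pi^2}+O(L^{-1}),
\]
a function $f_L$ which is real analytic near $A_c$, and constants $C_{N,L}>0$ such that, as
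$N\to\infty$,
\begin{equation}\label{eq:main}
Z_{N,L}(A)=C_{N,L}\,e^{N^2f_L(A)}\,\big(F_2(s)+o(1)\big),\qquad
A=A_c-\frac{s}{\gamma_LN^{2/3}},
\end{equation}
uniformly for $s$ in compact subsets of $\mathbb{R}$.
\end{theorem}

Thus $\ln Z_{N,L}$ is a cubic polynomial in $s$, plus $\ln F_2(s)$, plus $o(1)$. A small
lattice spacing moves the critical point and rescales the window, but it leaves the
crossover function unchanged. The quantities $A_c$, $\gamma_L$ and $f_L$ are constructed in
Section~\ref{sec:crit}. We do not compute $L_0$.

\medskip
\noindent{\bf Discrete Coulomb gases:} The proof goes through a universality theorem for
sums like \eqref{eq:DK}. Let $J=[-R,R]$ and $\Lambda_N=(\mathbb{Z}+\alpha_N)/N$, with any
real $\alpha_N$. Let $U_N(x)$ and $W_N(x,x')=W_N(x',x)$ be real on $J$ and $J^2$. We assume
that they are holomorphic in fixed complex neighbourhoods of these sets and converge there
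uniformly. We also assume that $W_N$ is \emph{repulsive}, meaning that
$\iint W_N\,d\mu\,d\mu\le0$ for every signed measure $\mu$ of mass zero. Set
\begin{gather}
w_N(x)=\Delta(x)^2\exp\Big(\sum_{i,j}W_N(x_i,x_j)-N\sum_iU_N(x_i)\Big),\label{eq:gas}\\
\Zd=N^{-N}\sum_{x\in(\Lambda_N\cap J)^N}w_N(x),\qquad \Zc=\int_{J^N}w_N(x)\,dx.\nonumber
\end{gather}
Let $\rho_N$ be the probability measure on $J$ that maximizes the strictly concave functional
$\iint(\ln|x-x'|+W_N)\,d\rho\,d\rho-\int U_N\,d\rho$. No upper bound is imposed on its
density. It is the ordinary equilibrium measure of the effective potential
\[
V_N(x)=U_N(x)-2\int W_N(x,x')\,d\rho_N(x').
\]
By uniqueness of the limiting maximizer, $\rho_N$ and $V_N$ have limits $\rho$ and $V$. We
call $V$ \emph{regular} if three conditions hold: the support of $\rho$ is one interval
$[x_-,x_+]$ interior to $J$; the density is $\sqrt{(x-x_-)(x_+-x)}$ times a positive
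analytic function; and the Euler-Lagrange inequality is strict on the rest of $J$.

For a real polynomial $P$ of odd degree at least $3$, with positive leading coefficient, put
\[
\mathcal{A}_P(u)=\frac1{2\pi}\int_{\mathbb{R}}e^{iP(\xi)+iu\xi}\,d\xi,\qquad
\mathcal{F}(P)=\det(1-\mathbf{H}_P\mathbf{H}_P^*),
\]
where $\mathbf{H}_P$ has kernel $\mathcal{A}_P(u+v)$ on $L^2(0,\infty)$. A positive
rescaling of $\xi$ does not change $\mathcal{F}(P)$, and
$\mathcal{F}(s\xi+\xi^3/3)=F_2(s)$. Odd polynomials of higher degree give the higher order
Tracy-Widom distributions of the Painlev\'e II hierarchy~\cite{LDMS,CCG}.

\begin{theorem}\label{th:gas}
In this setting, assume that $V$ is regular and that $\rho\le1$. Let $y_l$ be the finitely
many points where $\rho=1$, let $2k_l$ be the order of the zero of $1-\rho$ at $y_l$, and
put $\epsilon_l=N^{-1/(2k_l+1)}$. Assume that for some real $y_{l,N}\to y_l$ the functions
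\begin{equation}\label{eq:P}
P_{l,N}(\xi)=2\pi N\int_{y_{l,N}}^{y_{l,N}+\epsilon_l\xi}\big(1-\rho_N(x)\big)\,dx
\end{equation}
have finite limits $P_l(\xi)$ for all real $\xi$. Then $P_l$ is a polynomial of degree
$2k_l+1$ with positive leading coefficient, and
\[
\lim_{N\to\infty}\Zd/\Zc=\prod_l\mathcal{F}(P_l)>0 .
\]
In particular, suppose that there is one contact point $y$, that $\rho''(y)<0$, and that
\begin{equation}\label{eq:s}
\frac{2\pi N^{2/3}\,(1-\max\rho_N)}{(\pi|\rho''(y)|)^{1/3}}\longrightarrow s\in\mathbb{R}.
\end{equation}
Then $\Zd/\Zc\to F_2(s)$.
\end{theorem}

For \eqref{eq:DK} this gives the known scaling $s=2^{2/3}N^{2/3}(1-A/\pi^2)$. An example
with $W_N\ne0$ is $q$-deformed Yang-Mills theory, whose transition was found
in~\cite{ABMS,CCGPSS,JM}.

\begin{corollary}\label{cor:q}
Let $p>2$, $\tau_c=-2p\ln\cos(\pi/p)$ and
$\tau=\tau_c-s\,\big(\frac14p\,\tau_c^2\tan^2\frac\pi p\big)^{1/3}N^{-2/3}$. Then the ratio of
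\[
\sum_{h\in\mathbb{L}^N}\ \prod_{i<j}\sinh^2\frac{\tau(h_i-h_j)}{2N}\;
e^{-\frac{p\tau}{2N}\sum_ih_i^2}
\]
to the corresponding integral over $\mathbb{R}^N$ tends to $F_2(s)$.
\end{corollary}

\noindent{\bf Method and earlier work:} For $W_N=0$ we express $\Zd/\Zc$ through the
orthogonal polynomials of the \emph{continuous} weight, which are not critical. This idea
is due to Baik and Liu~\cite{BL}, who used it to obtain $F_2$ for the width of
non-intersecting Brownian bridges and random walks. It is a form of the instanton expansion
of~\cite{MP,GM}. For general potentials we find that the ratio does not feel perturbations
of the potential of order $1/N$. Smooth linear statistics therefore have the same Gaussian
limit in the critical discrete gas as in the continuous one, and smooth interactions factor
out. The comparison of a repulsive gas with its effective potential follows G\"otze and
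Venker~\cite{GV}.

Wilson's action requires more, because its weight is the $L$-th power of an $N\times N$
determinant of Bessel functions, divided by $\Delta(h)^{L-2}$. We write this determinant
exactly as an integral over a second Coulomb gas, which gives a priori bounds. We then
obtain its asymptotics from an exact recursion relation. The relation is a discrete
analogue of the Br\'ezin-Gross equation~\cite{BrG}, and we use it in the way that discrete
loop equations are used in~\cite{BGG}.

Section~\ref{sec:not} collects notations and known facts. Section~\ref{sec:OP} proves
Theorem~\ref{th:gas} for $W_N=0$, and Section~\ref{sec:fluct} adds the interaction.
Section~\ref{sec:char} studies the character coefficients of Wilson's action.
Theorem~\ref{th:W} is proved in Section~\ref{sec:lattice}.

\section{Notations and known asymptotics}\label{sec:not}

\subsection{The continuous gas}

Potentials are real on $J$ and holomorphic in a fixed neighbourhood of $J$, where we use
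the supremum norm. We write $\Zd(V)$ and $\Zc(V)$ for the partition functions with $U_N=V$
and $W_N=0$. Let $\rho_V$ be the maximizer in
\[
\mathcal{E}(V)=\max_\rho\Big\{\iint\ln|x-x'|\,d\rho\,d\rho-\int V\,d\rho\Big\}.
\]
Regularity is an open condition. Near a regular potential, $x_\pm$ and the analytic factor
of the density depend analytically on $V$ (see~\cite{KM}). A potential with $V''>0$ is
regular if the support is interior to $J$. For regular $V$ put
\[
\varphi(z)=\int\ln(z-x)\,d\rho_V(x)-\tfrac12V(z)-{\rm const},
\]
with the real constant chosen so that $\re\varphi=0$ on $[x_-,x_+]$. Then $\re\varphi<0$ on
the rest of $J$. Define $\zeta(z)$ by
$z=\frac{x_++x_-}2+\frac{x_+-x_-}4(\zeta+\zeta^{-1})$ and $|\zeta|\ge1$. Let
$\psi_n=p_ne^{-NV/2}$, where $p_n$ are the orthonormal polynomials of $e^{-NV}dx$ on $J$.

We quote two standard consequences of the steepest descent analysis of~\cite{DKMVZ}. First,
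for $z$ in the upper half of a small neighbourhood of a compact subset of $(x_-,x_+)$, and
for $0\le j\le\sqrt N$,
\begin{equation}\label{eq:PR}
\psi_{N-j}(z)=\frac{e^{N\varphi(z)}\,\zeta(z)^{1/2-j}}{\sqrt{2\pi}\,((z-x_-)(z-x_+))^{1/4}}
\Big(1+O\Big(\frac{1+j^2}N+e^{-cN\im z}\Big)\Big).
\end{equation}
The case $j>0$ is the case $j=0$ for the potential $NV/(N-j)$, because the derivative of
$\varphi$ with respect to the total mass is $\ln\zeta$. Second, for analytic $f$ the
continuous gas satisfies $\E\sum_if(x_i)=N\int f\,d\rho_V+O(\|f\|/N)$; see also~\cite{BG}.
Integrating along a segment of potentials gives
\begin{equation}\label{eq:Zc}
\ln\frac{\Zc(V_1)}{\Zc(V_0)}=N^2\big(\mathcal{E}(V_1)-\mathcal{E}(V_0)\big)+O(\|V_1-V_0\|).
\end{equation}
Both statements are uniform in a neighbourhood of a regular potential, since the contours
and parametrices depend continuously on $V$. For strictly convex potentials, which are the
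only ones used in Theorem~\ref{th:W} and Corollary~\ref{cor:q}, the uniform analysis is
written out in~\cite{KSSV}.

We also need a crude bound for all degrees. For $1\le j\le N$ and $z$ near $J$,
\begin{equation}\label{eq:BW}
|\psi_{N-j}(z)|\le C\sqrt N\,e^{N\re\varphi(z)}\,|\zeta(z)|^{-j}.
\end{equation}
Indeed, the maximum principle gives this with $C\sqrt N$ replaced by
$S=\max_{[x_-,x_+]}|\psi_{N-j}|$. Cauchy's estimate then gives $|\psi'_{N-j}|\le CNS$ on the
support, so that $1\ge cS^2/N$.

\subsection{Two elementary bounds}

Consider $n$ particles with law proportional to $\Delta(x)^2\prod_iw(x_i)$, where $w\ge0$ is
any weight on the line or on a lattice. Suppose first that $w$ is supported in $[-R,R]$.
Then for real Lipschitz $f$, with $X_f=\sum_if(x_i)$,
\begin{equation}\label{eq:subG}
{\rm Var}\,X_f\le R^2\Lip(f)^2,\qquad \E\,e^{X_f-\E X_f}\le e^{R^2\Lip(f)^2/2}
\end{equation}
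(compare~\cite{BD}). Indeed, ${\rm Var}\,X_f=\frac12\iint(f(x)-f(x'))^2K_n(x,x')^2$, where
$K_n$ is the Christoffel-Darboux kernel. For $f(x)=x$ this is the square of the $n$-th
off-diagonal entry of the Jacobi matrix, which is at most $R^2$. The second bound follows by
applying the first to the weights $we^{uf}$, $0\le u\le1$.

Next, for any support, the density of particles at $x$ is
\begin{equation}\label{eq:Chr}
w(x)\,\sup_{\deg P<n}\frac{|P(x)|^2}{\int|P|^2w}.
\end{equation}
To estimate it we use
\begin{equation}\label{eq:poly}
|P(x)|^2\le\big(C(1+|x|)\big)^{2n}\int_{-1}^1|P|^2\qquad(\deg P<n),
\end{equation}
which follows by expanding $P$ in Legendre polynomials. For $n=N$ the integral may be
replaced by $\frac1N\sum_{\Lambda_N\cap[-1,1]}$, by Lagrange interpolation at $N$
consecutive lattice points.

\section{Orthogonal polynomials}\label{sec:OP}

In this section we prove Theorem~\ref{th:gas} for $W_N=0$. The objects
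$\psi_n,\varphi,\zeta,x_\pm$ refer to $V_N$.

\subsection{Partition function}

By the Cauchy-Binet formula,
\[
\frac{\Zd}{\Zc}=\det\Big(\frac1N\sum_{x\in\Lambda_N\cap J}\psi_{N-j}(x)\psi_{N-k}(x)\Big)_{j,k=1}^N .
\]
Move the endpoints of $J$ by $O(1/N)$ to midpoints of the lattice, keeping the same lattice
points inside. By \eqref{eq:BW} this changes the orthogonality relations by $O(e^{-cN})$.
Let $\Gamma$ run from the left endpoint to the right one in the upper half plane, and put
$\omega(z)=e^{2\pi i(Nz-\alpha_N)}$. The function $1/(\omega-1)$ has residue $1/(2\pi iN)$
at each lattice point. By the residue theorem the matrix above is therefore $1+M+\bar M$, up
to entries $O(e^{-cN})$, where
\begin{equation}\label{eq:M}
M_{jk}=\int_\Gamma\psi_{N-j}(z)\,\psi_{N-k}(z)\,\frac{\omega(z)}{1-\omega(z)}\,dz .
\end{equation}

\subsection{Choice of the contour}

The size of the integrand is governed by $\Theta(z)=2\varphi(z)+2\pi iz$. On $J$ we have
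$\re\Theta\le0$. The derivative of $\re\Theta$ in the imaginary direction is continuous up to
$J$, where it equals $-2\pi(1-\rho_N)$. Near $y_l$,
\[
N\Theta(y_{l,N}+\epsilon_l\xi)=N\Theta(y_{l,N})+iP_{l,N}(\xi),\qquad \re\Theta(y_{l,N})=0 .
\]
By Taylor's formula, $P_{l,N}$ is a polynomial of degree $2k_l+1$ plus
$O(\epsilon_l|\xi|^{2k_l+2})$, and the leading coefficient has a positive limit. By
hypothesis the other coefficients converge as well. This proves the claim on $P_l$.

Near $y_l$ we take for $\Gamma$ the V-shaped path
\[
\Gamma_l:\quad z=y_{l,N}+\epsilon_l\xi,\qquad \xi=i\pm v\,e^{\pm i\pi/(4k_l+2)},\qquad
0\le v\le d/\epsilon_l .
\]
For small fixed $d$, on $\Gamma_l$ we have
\begin{equation}\label{eq:dip}
|e^{iP_{l,N}(\xi)}|\le Ce^{-cv^{2k_l+1}},\qquad |\zeta(z)|\ge1+c\epsilon_l .
\end{equation}
From the two ends of $\Gamma_l$ we descend vertically to a fixed height $d'\ll d$. On these
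segments $\re\Theta<0$. Indeed $\im(z-y_l)^{2k_l+1}\ge cd^{2k_l}\im z$ there, while the
Taylor remainder is real on the real axis and so has imaginary part $O(d^{2k_l+1}\im z)$.
We complete $\Gamma$ by horizontal segments at height $d'$, and by two vertical segments at
the endpoints of $J$. If $d'$ is small, then $\re\Theta\le-c$ on
$\Gamma\setminus\bigcup_l\Gamma_l$ for large $N$. Also $|1-\omega|\ge\frac12$ on $\Gamma$.
By \eqref{eq:BW}, this part of the contour contributes $O(e^{-cN})$ to \eqref{eq:M}.

\subsection{Double scaling limit}

Consider the contribution of $\Gamma_l$ to $M_{jk}$. If $j$ or $k$ exceeds
$\epsilon_l^{-1}\ln^2N$, it is smaller than any power of $N$, by \eqref{eq:BW} and
\eqref{eq:dip}. Otherwise \eqref{eq:PR} applies with relative error $o(1)$. Write
\[
\zeta(y_{l,N}+i0)=e^{i\theta_l},\qquad
\kappa_l=\frac{\epsilon_l}{\sqrt{(y_{l,N}-x_-)(x_+-y_{l,N})}} .
\]
The angles $\theta_l$ converge to distinct points of $(0,\pi)$. Since
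$\zeta'/\zeta=((z-x_-)(z-x_+))^{-1/2}$, we have
$\ln\zeta(z)=i\theta_l-i\kappa_l\xi+O(\epsilon_l^2|\xi|^2)$. By \eqref{eq:dip} the
contribution is at most $C\kappa_le^{-c\kappa_l(j+k)}$. For bounded $\kappa_l(j+k)$,
dominated convergence shows that it equals
\[
e^{2i\chi_l-i(j+k)\theta_l}\,\kappa_l\,\big[\mathcal{A}_{P_l}(\kappa_l(j+k))+o(1)\big],
\]
with a real $\chi_l$ that does not depend on $j,k$. Define
\[
(H_l)_{jk}=\kappa_l\mathcal{A}_{P_l}(\kappa_l(j+k)),\qquad
D_l={\rm diag}(e^{i\chi_l-ij\theta_l}),\qquad M_l=D_lH_lD_l .
\]
The $M_l$ are bounded in Hilbert-Schmidt norm. We have shown that the Hilbert-Schmidt norm
and the trace of $M-\sum_lM_l$ tend to zero.

The V-shaped contour gives $|\mathcal{A}_P(u)|+|\mathcal{A}'_P(u)|\le Ce^{-u}$ for $u\ge0$.
If $\theta$ stays away from $2\pi\mathbb{Z}$, summation by parts then gives
\[
\Big|\sum_n(H_l)_{jn}\,e^{in\theta}\,(H_{l'})_{nk}\Big|\le
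C\kappa_l\kappa_{l'}\,e^{-\kappa_lj-\kappa_{l'}k},
\]
and the same bound holds with $\bar H_{l'}$. Hence all products $M_lM_{l'}$, and all
products $M_l\bar M_{l'}$ with $l\ne l'$, have Hilbert-Schmidt norm and trace tending to
zero. In the same way $\Tr M_l\to0$. So in $\Tr(M+\bar M)^n$ only the words that alternate
cyclically between $M_l$ and $\bar M_l$ survive. The odd traces tend to zero, and
\[
\Tr(M+\bar M)^{2n}\longrightarrow2\sum_l\Tr(\mathbf{H}_{P_l}\mathbf{H}_{P_l}^*)^n .
\]
The entries $O(e^{-cN})$ neglected above affect none of this. It follows that
\[
\det(1+u(M+\bar M))\longrightarrow\prod_l\det(1-u^2\mathbf{H}_{P_l}\mathbf{H}_{P_l}^*)
\]
for small $u$. The inequality $|\det(1+X)|\le\exp(\re\Tr X+\frac12\|X\|_{\rm HS}^2)$ shows
that the left side is locally bounded in $u$. By Vitali's theorem the convergence holds at
$u=1$.

It remains to see that $\mathcal{F}(P)>0$. Since $|e^{iP}|=1$ on $\mathbb{R}$, the kernel
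$\mathcal{A}_P(u+v)$ defines a unitary operator on $L^2(\mathbb{R})$, and $\mathbf{H}_P$ is
a compact compression of it. If $\|\mathbf{H}_Pf\|=\|f\|$, the image of $f$ under the
unitary operator vanishes for $u<0$. This image is analytic in $u$, so $f=0$. Thus
$\|\mathbf{H}_P\|<1$.

Finally, under \eqref{eq:s} we take for $y_{l,N}$ the maximum point of $\rho_N$. The limit of
\eqref{eq:P} is then $s\xi+\xi^3/3$ after a rescaling of $\xi$.

\section{Fluctuations and pair interactions}\label{sec:fluct}

\subsection{Linear statistics}

Fix $\vartheta\in(0,1)$ and put $e_k(x)=\vartheta^kT_k(x/R)$, where $T_k$ are the Chebyshev
polynomials. We identify a signed measure $\mu$ of mass zero with the sequence
$(\mu(e_k))_{k\ge1}$ in $\ell^2$, and we call this space $\cH_\vartheta$. A function
holomorphic near the filled ellipse with foci $\pm R$ and semi-major axis
$R(\vartheta+\vartheta^{-1})/2$ defines a bounded functional on $\cH_\vartheta$. Put
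\[
\delta=\sum_i\delta_{x_i}-N\rho_N .
\]

\begin{lemma}\label{lem:CLT}
Assume the hypotheses of Theorem~\ref{th:gas}, with $W_N=0$. In the discrete and in the
continuous gas, $\delta$ converges in law in $\cH_\vartheta$ to the same centred Gaussian
vector $\delta_\infty$. Its law depends only on $V$ and has full support. Moreover
$\E\exp(c_\vartheta\|\delta\|^2)$ stays bounded, for some $c_\vartheta>0$ that depends only
on $\vartheta$.
\end{lemma}

\begin{proof}
Let $f_N$ be real on $J$ and uniformly bounded in some complex neighbourhood of $J$.
Replacing $V_N$ by $V_N-f_N/N$ changes $\rho_N$ by $O(1/N)$ near the points $y_l$, so it does
not change the limits $P_l$. By Section~\ref{sec:OP}, the values of $\E e^{\delta(f_N)}$ in
the two gases have ratio tending to $1$. By \eqref{eq:Zc} both equal
$\exp(\frac12\mathcal{E}''(V)[f_N,f_N])+o(1)$. The form $\mathcal{E}''(V)[f,f]$ is
Johansson's variance $\frac14\sum_kk\hat f_k^2$, where $\hat f_k$ are the Chebyshev
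coefficients of $f$ on $[x_-,x_+]$~\cite{Joh}. It is positive for nonconstant analytic $f$.
This identifies the finite dimensional limits and gives full support.

Take $f_N$ in the unit ball of the dual of $\cH_\vartheta$. Jensen's inequality then shows
that $\|\E\delta\|$ stays bounded. By \eqref{eq:subG}, the $k$-th coordinate of
$\delta-\E\delta$ is sub-Gaussian with variance parameter $\vartheta^{2k}k^4$. These
parameters are summable, so the exponential moment follows from the convexity of the
exponential. The same bound with a larger $\vartheta$ gives tightness.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gas}}

Up to a factor that does not depend on $x$, the weight \eqref{eq:gas} is
\begin{equation}\label{eq:split}
\Delta(x)^2\,e^{-N\sum_iV_N(x_i)}\,\exp\iint W_N\,d\delta\,d\delta .
\end{equation}
For $\vartheta$ close to $1$, the $W_N$ are bounded quadratic forms on $\cH_\vartheta$, and
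they converge in norm. The last factor in \eqref{eq:split} lies in $(0,1]$. By
Lemma~\ref{lem:CLT}, its expectation has the same positive limit in the discrete and in thecontinuous gas with potential $V_N$. So $\Zd/\Zc$ has the same limit as
$\Zd(V_N)/\Zc(V_N)$. \qed

\subsection{The $q$-deformed theory}

In Corollary~\ref{cor:q} we have $U_N=p\tau x^2/2$ and
\[
W_N(x,x')=\ln\frac{\sinh(\tau(x-x')/2)}{\tau(x-x')/2}
=\sum_{k\ge1}\ln\Big(1+\frac{\tau^2(x-x')^2}{4\pi^2k^2}\Big).
\]
Each term is repulsive on the whole line, because
$\ln(1+x^2)=2\int_0^\infty(1-\cos ux)e^{-u}du/u$. The integral is the Chern-Simons matrix
model, whose equilibrium density is~\cite{ABMS}
\[
\rho_N(x)=\frac p\pi\arccos\Big(e^{-\tau/2p}\cosh\frac{\tau x}2\Big)
\]
on the interval where the argument is at most $1$. At $\tau=\tau_c$ we get
\[
\rho(0)=1,\qquad \partial_\tau\rho(0)=\frac1{2\pi}\cot\frac\pi p,\qquad
\pi|\rho''(0)|=\frac{p\tau_c^2}4\cot\frac\pi p ,
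\]
which gives \eqref{eq:s}. The function $\partial_x^2W_N$ is positive and has integral
$\tau$. Hence $V''\ge(p-2)\tau_c>0$, and $V$ is regular.

It remains to restrict the particles to $J$. The potentials $V_N$ grow quadratically. So for
large $R$, by \eqref{eq:Chr} and \eqref{eq:poly}, each of the two gases with potential $V_N$
has a particle outside $J$ with probability at most $e^{-N}$. The last factor in
\eqref{eq:split} is at most $1$, and its mean over configurations in $J$ is bounded below.
The restriction thus costs a factor $1+o(1)$, and Theorem~\ref{th:gas} applies. \qed

\section{Character coefficients of Wilson's action}\label{sec:char}

From now on $A\in[9,11]$, the plaquette area $a=A/L$ is smaller than a suitable absolute
constant, and $t=N/a$. The constants $c,C,c_0,c_1,R$ are absolute. The constants implied in
$O(N^{-k})$ and $O(e^{-N})$ may depend on $L$, and $N$ is large in terms of $L$.

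An irreducible representation of $U(N)$ is labelled by integers
$\lambda_1\ge\dots\ge\lambda_N$. We identify $\lambda$ with the configuration
\[
h_i=\lambda_i-i+\tfrac{N+1}2\in\mathbb{L},\qquad x_i=h_i/N,\qquad
\hat\rho_x=\frac1N\sum_i\delta_{x_i}.
\]
We call it \emph{symmetric} if $x_i=-x_{N+1-i}$ for all $i$. The dimension $d_\lambda$ is
proportional to $\Delta(h)$. The character expansion of \eqref{eq:Wilson}
is~\cite{Migdal}
\begin{equation}\label{eq:char}
Z_{N,L}=\sum_\lambda d_\lambda^2\,\phi_\lambda^L,\qquad \phi_\lambda=\frac{c_\lambda}{d_\lambda},
\qquad c_\lambda=\int e^{t\re\Tr U}\chi_\lambda(U)\,dU=\det\big(I_{h_i+j}(t)\big).
\end{equation}
Here $j$ runs from $-\frac{N-1}2$ to $\frac{N-1}2$, and $I_z=I_z(t)$ is the modified Bessel
function.

\subsection{An auxiliary Coulomb gas}

Put $m=\lfloor N/2\rfloor$ and
\begin{align*}
B(z)&=I_{z-1/2}+I_{z+1/2}, & \sigma(y)&=\frac{2\cosh\pi y}{\pi t\,|B(iy)|^2} &&(N\text{ even}),\\
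B(z)&=I_z, & \sigma(y)&=\frac{\sinh\pi y}{\pi ty\,|B(iy)|^2} &&(N\text{ odd}).
\end{align*}

\begin{lemma}\label{lem:aux}
There is a constant $K_N(a)>0$ such that, for every $\lambda$,
\begin{equation}\label{eq:aux}
\phi_\lambda=K_N(a)\prod_{i=1}^NB(h_i)\int_{\mathbb{R}^m}\Delta(\eta)^2
\prod_{k=1}^m\frac{\sigma(N/\eta_k)\,d\eta_k}{\prod_{i=1}^N(1+ix_i\eta_k)} .
\end{equation}
The integrand is positive if $\lambda$ is symmetric.
\end{lemma}

\begin{proof}
The functions $u=\sqrt t\,I_{z-1/2}$ and $v=\sqrt t\,I_{z+1/2}$ satisfy $\partial_tu=v+zu/t$
and $\partial_tv=u-zv/t$. Hence
\[
\partial_t(|u|^2-|v|^2)=\frac{2\re z}t\,(|u|^2+|v|^2).
\]
As $t\to0$, the quantity $|u|^2-|v|^2$ tends to $0$ if $\re z>0$, and to
$\frac2\pi\cosh\pi y$ if $z=iy$. So $|v|<|u|$ for $\re z\ge0$. The power series shows that
$v/u\to0$ as $z\to\infty$ in this half plane. Therefore the function
\[
\mathcal{T}(z)=\frac{I_{z-1/2}-I_{z+1/2}}{I_{z-1/2}+I_{z+1/2}}\quad(N\text{ even}),\qquad
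\mathcal{T}(z)=\frac1z\Big(\frac{I_z'}{I_z}-\frac{I_0'}{I_0}\Big)\quad(N\text{ odd})
\]
is holomorphic and bounded for $\re z\ge0$. In both cases $\re\mathcal{T}(iy)=\sigma(y)$; for
odd $N$ this is the Wronskian relation $I_{-z}I_z'-I_zI_{-z}'=2\sin(\pi z)/(\pi t)$. Since
$\sigma$ is even, Poisson's formula gives, for $h>0$,
\begin{equation}\label{eq:Herg}
\mathcal{T}(h)=\lim_{S\to\infty}\frac1\pi\int_{-S}^S\frac{\sigma(y)\,dy}{h-iy}.
\end{equation}
Both sides are odd on $\mathbb{L}\setminus\{0\}$, because $I_{-n}=I_n$ for integers $n$. So
\eqref{eq:Herg} holds on that whole set.

Let $\varepsilon=N-2m\in\{0,1\}$. By the recurrence $I_{z-1}-I_{z+1}=(2z/t)I_z$, each column
$I_{h+j}/B(h)$ is a linear combination of the $N$ functions
\[
h^k\quad(0\le k<N-m),\qquad h^k\mathcal{T}(h)\quad(\varepsilon\le k<N-m).
\]
Thus $c_\lambda/\prod_iB(h_i)$ is a constant times the determinant of these functions at the
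points $h_i$. Insert \eqref{eq:Herg} into the last $m$ columns. (If $h=0$, then
$\varepsilon=1$ and these entries vanish.) Modulo the first $N-m$ columns we may replace
$h^k/(h-iy)$ by $(iy)^k/(h-iy)$. Evaluating the Cauchy-Vandermonde determinant and
symmetrizing in $y_1,\dots,y_m$, we get
\begin{equation}\label{eq:auxy}
c_\lambda={\rm const}\cdot\Delta(h)\prod_iB(h_i)\int_{\mathbb{R}^m}\Delta(y)^2
\prod_k\frac{y_k^\varepsilon\,\sigma(y_k)\,dy_k}{\prod_i(h_i-iy_k)} .
\end{equation}
The integrand is $O(\prod_k(1+y_k^2)^{-1})$, which justifies the limit $S\to\infty$. The
substitution $y_k=N/\eta_k$ gives \eqref{eq:aux}. The constant is positive because
$\phi_0>0$.
\end{proof}

\subsection{Confinement}

Let $c_0>0$ be small. The saddle point method applied to Schl\"afli's integral~\cite{Watson}
shows that $B$ has no zeros for complex $|z|\le c_0t$, and that in this disc
\begin{equation}\label{eq:Debye}
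\Big|\ln\frac{B(z)}{B(0)}\Big|\le C\Big(1+\frac{|z|^2}t\Big),\qquad
B(0)\ge\frac{c\,e^t}{\sqrt t}.
\end{equation}
The factor $e^{\pi|y|}$ therefore dominates the variation of $\sigma$ near the origin, and
we can fix a small $c_1>0$ such that
\begin{equation}\label{eq:sig}
\sigma(y)\le e^{-2c_1t}\sigma(y')\qquad\text{for } |y|\le c_1t,\quad 2c_1t\le y'\le3c_1t .
\end{equation}
Let $\tilde\phi(x)$ be the expression \eqref{eq:aux} with the integral restricted to
$|\eta_k|\le a/c_1$ for all $k$. Let $\bar\phi(x)$ be the same restricted expression with the
integrand replaced by its modulus.

\begin{lemma}\label{lem:conf}
For every $\lambda$ we have $|\phi_\lambda-\tilde\phi(x)|\le2e^{-N}\bar\phi(x)$. Moreover
there is $R\ge1$ such that the configurations not contained in $J=[-R,R]$ contribute at most
a fraction $e^{-N}$ of $\sum_\lambda d_\lambda^2\,\bar\phi(x)^L$.
\end{lemma}

\begin{proof}
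The modulus of the integrand in \eqref{eq:auxy} defines a gas with weight
$w(y)=|y|^\varepsilon\sigma(y)\prod_i|h_i-iy|^{-1}$. The $k$-th smallest nonzero $|h_i|$ is
at least $k/4$, and a vanishing $h_i$ cancels against $|y|^\varepsilon$. So for $y,y'$ as in
\eqref{eq:sig},
\[
\frac{w(y)}{w(y')}\le e^{-2c_1t}\prod_{k=1}^N\Big(1+\frac{12c_1t}k\Big)
\le\big(Ca^{-1}e^{-2c_1/a}\big)^N .
\]
Apply \eqref{eq:Chr}, and \eqref{eq:poly} transported to $[2c_1t,3c_1t]$. For small $a$, the
mean number of particles in $[-c_1t,c_1t]$ is then at most $e^{-N}$. This proves the first
claim.

For the second, write $\bar\phi^L$ as an integral over $Lm$ variables $\eta_k$ and fix them.
The $x_i$ then form a discrete gas with weight $w(x)=B(Nx)^L\prod_k|1+ix\eta_k|^{-1}$. For
$|x|\le1$, \eqref{eq:Debye} gives $w(x)\ge B(0)^Le^{-CN}$. The bound
$I_n(t)\le e^{t\cosh a-a|n|}$, valid for integers $n$, gives $w(x)\le B(0)^Le^{CN-NA|x|}$ on
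the whole lattice. We conclude by \eqref{eq:Chr} and \eqref{eq:poly}.
\end{proof}

\subsection{Recursion relation}

Let $\lambda\pm e_i$ denote $\lambda$ with $\lambda_i$ changed by $\pm1$. We set
$c_{\lambda\pm e_i}=d_{\lambda\pm e_i}=0$ if the result is not ordered. For $c_\lambda\ne0$
define
\[
\Pi(z)=\prod_i\frac{z-x_i-\frac1{2N}}{z-x_i+\frac1{2N}},\qquad
Y^\pm(z)=z\pm\frac12-\frac1{2aN}\sum_i\frac{c_{\lambda\pm e_i}/c_\lambda}{z-x_i\mp\frac1{2N}} .
\]
Since $d_\lambda\propto\Delta(h)$, partial fractions give
\begin{equation}\label{eq:Pi}
\Pi(z)^{\mp1}=1\pm\frac1N\sum_i\frac{d_{\lambda\pm e_i}/d_\lambda}{z-x_i\mp\frac1{2N}},
\qquad \sum_id_{\lambda\pm e_i}=Nd_\lambda .
\end{equation}

\begin{lemma}\label{lem:rec}
$\Pi\,Y^+=Y^-$.
\end{lemma}

\begin{proof}
Let $\pi$ be the representation $\lambda$, and let $E_{jk}$ be the matrix units. Put
$\Omega=\sum E_{jk}\otimes\pi(E_{kj})$. Invariance of Haar measure under left translations
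gives
\begin{equation}\label{eq:SD}
\frac t2\int e^{t\re\Tr U}\,(U-U^{-1})\otimes\pi(U)\,dU=-\phi_\lambda\,\Omega .
\end{equation}
Let $\top$ denote transposition in the first factor. The quadratic Casimir equals
$\sum h_i^2$ plus a constant. Hence $\Omega$ acts by $h_i+\frac12-\frac N2$ on the component
$\lambda+e_i$ of $U\otimes\pi(U)$, and $\Omega^\top$ acts by $h_i-\frac12+\frac N2$ on the
component $\lambda-e_i$ of $\bar U\otimes\pi(U)$.

Let $S=(Nz-\frac N2-\Omega)^{-1}=\sum E_{jk}\otimes S_{jk}$. It commutes with the diagonal
action of $U(N)$. By Schur's lemma and \eqref{eq:Pi}, $\sum_jS_{jj}$ is the scalar
$\Pi^{-1}-1$. The commutation also gives
$\sum_l[\pi(E_{lj}),S_{lk}]=\delta_{jk}(\Pi^{-1}-1)-NS_{jk}$, that is,
\[
(\Omega S)^\top=S^\top\Omega^\top+\Pi^{-1}-1-NS^\top .
\]
Since $\Omega S=(Nz-\frac N2)S-1$, we obtain
$S^\top=\Pi^{-1}(Nz+\frac N2-\Omega^\top)^{-1}$. This is a case of the quantum Liouville
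formula~\cite{Molev}.

Now multiply \eqref{eq:SD} by $S$ and take the trace, transposing the first factor in the
term with $U^{-1}$. The left side becomes
\[
\frac1{2a}\sum_i\frac{c_{\lambda+e_i}}{z-x_i-\frac1{2N}}
-\frac1{2a\,\Pi}\sum_i\frac{c_{\lambda-e_i}}{z-x_i+\frac1{2N}},
\]
and the right side becomes $Nc_\lambda\,[z+\frac12-(z-\frac12)/\Pi]$. This is the claim.
\end{proof}

\subsection{Solution of the recursion for large $N$}

We work in the Banach algebra of Laurent series with norm $\|F\|=\sum_k|F_k|(3R)^k$. Let
$[F]_+$ be the part of $F$ with powers $k\ge0$, and let ${\rm res}\,F=F_{-1}$. Put
$J_1=[-R-\frac1{20},R+\frac1{20}]$. For a probability measure $\rho$ on $J_1$, the function
$g(z)=\int d\rho(x)/(z-x)$ has norm less than $1$. The large $N$ form of
Lemma~\ref{lem:rec} will be the equation
\begin{equation}\label{eq:G}
\big[\sinh(G-\tfrac12g)\big]_+=az,\qquad G=[G]_+ .
\end{equation}
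On the ball $\|G\|\le\frac12$, the map $G\mapsto G+az-[\sinh(G-\frac12g)]_+$ has Lipschitz
constant at most $\cosh1-1<0.55$, and it sends $0$ to $az$. So for small $a$, equation
\eqref{eq:G} has a unique solution $G[a,\rho]$ in this ball. The solution is analytic in
$(a,g)$, also at $a=0$, where $G/a=z$. An element of the ball that satisfies \eqref{eq:G} up
to an error lies within three times that error of $G[a,\rho]$. We put
$\cG[a,\rho](z)=\int_0^zG[a,\rho]$ and
\begin{equation}\label{eq:w}
w(a,\rho)=-2\,{\rm res}\,\big(\cosh(\tfrac12g)\sinh(G-\tfrac12g)\big).
\end{equation}

Let $K=\lceil\ln^2N\rceil$. We call a configuration \emph{admissible} if it lies in $J_1$
and $\lambda_1>\dots>\lambda_K$. If $\tilde\phi(x)\ne0$, let $\langle\cdot\rangle_x$ be the
normalized complex measure on the $\eta_k$ defined by the integrand of $\tilde\phi(x)$, and put
\[
\cG_x(z)=\frac1N\Big(\Big\langle\sum_k\ln(1+iz\eta_k)\Big\rangle_x-\ln\frac{B(Nz)}{B(0)}\Big).
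\]

\begin{lemma}\label{lem:sol}
Fix $\kappa>0$. Uniformly over admissible $x$ with $|\tilde\phi(x)|\ge\kappa\,\bar\phi(x)$,
\[
\|\cG_x'-G[a,\hat\rho_x]\|=O(N^{-2}),\qquad
\frac1{N^2}\frac{\partial\ln\phi_\lambda}{\partial(1/a)}=w(a,\hat\rho_x)+O(N^{-2}).
\]
\end{lemma}

\begin{proof}
The modulus of $\langle\cdot\rangle_x$ is at most $\kappa^{-1}$ times the law of a gas on
$[-a/c_1,a/c_1]$, to which \eqref{eq:subG} applies. In particular, the mean of a linear
statistic under $\langle\cdot\rangle_x$ differs from its mean in that gas by at most a
constant times its Lipschitz norm. With \eqref{eq:Debye} this gives $|\cG_x(z)|\le Ca$ for
$|z|\le13R$. For $|z|\le12R$ put
\[
X(z)=\sum_k\ln\frac{1+i(z+\frac1{2N})\eta_k}{1+i(z-\frac1{2N})\eta_k},\qquad
r^\pm(z)=\Big(\frac{B(Nz+\frac12)}{B(Nz-\frac12)}\Big)^{\pm1}
\big\langle e^{\mp X(z)}\big\rangle_x .
\]
The statistic $X(z)$ is bounded, and its variance in the gas is $O(N^{-2})$ by
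\eqref{eq:subG}. Therefore
\begin{equation}\label{eq:r}
r^\pm(z)=e^{\mp\cG_x'(z)}+O(N^{-2}).
\end{equation}
By Lemma~\ref{lem:conf}, whenever $\lambda\pm e_i$ is ordered,
\begin{equation}\label{eq:ratio}
\phi_{\lambda\pm e_i}/\phi_\lambda=r^\pm(x_i\pm\tfrac1{2N})+O(e^{-N}).
\end{equation}

Let $\tilde Y^-$ be $Y^-$ with the ratios $\phi_{\lambda-e_i}/\phi_\lambda$ replaced by
$r^-(x_i-\frac1{2N})$. By \eqref{eq:Pi}, the poles cancel in
\[
F=2a\tilde Y^--r^-\Pi+r^+ .
\]
So $F$ is holomorphic for $|z|\le12R$. It is uniformly bounded on the boundary circle.

We now show that $F$ almost vanishes at $K$ points. For $i\le K$, the point
$z_i=x_i+\frac1{2N}$ is a zero of $\Pi$, at distance at least $1/N$ from the poles of $Y^-$.
Lemma~\ref{lem:rec} and \eqref{eq:Pi} give $2aY^-(z_i)=-\phi_{\lambda+e_i}/\phi_\lambda$. By
\eqref{eq:ratio} we conclude that $F(z_i)=O(Ne^{-N})$.

The points $z_i$ are at least $1/N$ apart. The polynomial that interpolates $F$ at
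$z_1,\dots,z_K$ is therefore $O((CN)^{K+1}e^{-N})$ on the disc. Subtract it from $F$, divide
by $\prod_{i\le K}(z-z_i)$, and apply the maximum principle. This gives $F=O(2^{-K})$ for
$|z|\le4R$.

On the annulus $2R\le|z|\le4R$ we have $\tilde Y^-=Y^-+O(e^{-N})$ and
$\Pi=e^{-g}+O(N^{-2})$, where $g$ belongs to $\hat\rho_x$. With \eqref{eq:r} and
Lemma~\ref{lem:rec} we obtain, on this annulus,
\begin{equation}\label{eq:Y}
aY^\pm=e^{\pm g/2}\sinh(\cG_x'-\tfrac12g)+O(N^{-2}).
\end{equation}
Now $e^{g/2}Y^-$ is holomorphic for $|z|\ge2R$ and equals $z+O(1/z)$ at infinity. Thus
$\cG_x'$ satisfies \eqref{eq:G} up to $O(N^{-2})$, and the first claim follows. Pieri's rule
gives $\partial_tc_\lambda=\frac12\sum_i(c_{\lambda+e_i}+c_{\lambda-e_i})$, that is,
$\partial_t\ln c_\lambda=-aN\,{\rm res}(Y^++Y^-)$. Since $t=N/a$, the second claim follows
from \eqref{eq:Y}.
\end{proof}

\subsection{Symmetric configurations}

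For even $\rho$, equation \eqref{eq:G} can be solved explicitly. For $b>0$ put
\[
p(x)=\sqrt{x^2+b^2},\qquad u(x)=\arsinh(x/b),\qquad \ell=-\ln(ab).
\]
We fix $b$ as the solution near $1/a$ of
\begin{equation}\label{eq:b}
\ell=\frac12\int\frac{d\rho(x)}{p(x)} .
\end{equation}
We claim that
\begin{equation}\label{eq:Gexp}
G[a,\rho](z)=u(z)-\frac z2\int\frac{d\rho(x)}{p(x)\,(p(z)+p(x))}
=a\Big(1+\frac a4\Big)z+O(a^3).
\end{equation}
Indeed, for this function $G-\frac12g=u-pk$, where
$k(z)=\frac z2\int\frac{d\rho(x)}{p(x)(z^2-x^2)}$. Hence
\[
\sinh(G-\tfrac12g)=\frac zb\cosh(pk)-\frac pb\sinh(pk).
\]
The right side is even in $p$, so it is holomorphic outside the support of $\rho$. At
infinity $pk=\ell+\mu_2/(2z^2)+\dots$, where $\mu_2=\int(x^2+\frac12b^2)\,p^{-1}d\rho$.
Therefore
\[
2\sinh(G-\tfrac12g)=2az+\frac1z\Big(\frac{ab^2}2-a\mu_2-\frac1{2a}\Big)+O(z^{-3}).
\]
This proves \eqref{eq:Gexp}. It also evaluates \eqref{eq:w} as
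$w=a(\mu_2-\frac12b^2-\frac14)+\frac1{2a}$.

The quantities $G$ and $w$ derive from one functional,
\begin{align}
\Phi(a,\rho)={}&\int\big((1+\ell)p-xu\big)\,d\rho
-\frac12\iint\ln\cosh\frac{u(x)+u(x')}2\,d\rho\,d\rho\nonumber\\
&-\frac{b^2}4(1+2\ell+2\ell^2)+\frac1{4a^2}+\frac14\ln\frac ab .\label{eq:Phi}
\end{align}
To see this, treat $b$ as a free variable and write $\mu_0=\int p^{-1}d\rho$. The
$b$-derivatives of the single integral, of the double integral term and of the second line
are $b\ell\mu_0$, $(1-b^2\mu_0^2)/4b$ and $-b\ell^2-1/4b$. Their sum is
$-b(\ell-\mu_0/2)^2$, which vanishes by \eqref{eq:b}. So we may differentiate in $a$ and
$\rho$ at fixed $b$. Using
\[
\tanh\frac{u(x)+u(x')}2+\tanh\frac{u(x)-u(x')}2=\frac{2x}{p(x)+p(x')},
\]
we find, for even variations $\mu$ of mass zero,
\begin{equation}\label{eq:dPhi}
\frac{\partial\Phi}{\partial(1/a)}=w(a,\rho),\qquad \partial_\mu\Phi=-\mu(\cG[a,\rho]).
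\end{equation}

\begin{lemma}\label{lem:rem}
For symmetric admissible $x$ put $\mathcal{R}_N(a,x)=\ln\phi_\lambda-N^2\Phi(a,\hat\rho_x)$.
For two such configurations,
\[
\mathcal{R}_N(a,x)-\mathcal{R}_N(a',x')
=O\Big(|a-a'|+N^{-2}\sum_i|\lambda_i-\lambda_i'|\Big),
\]
with a constant that depends only on $L$.
\end{lemma}

\begin{proof}
For symmetric $x$ we have $\tilde\phi=\bar\phi$, so Lemma~\ref{lem:sol} applies. Together
with \eqref{eq:dPhi} it shows that $\partial_a\mathcal{R}_N$ is bounded.

Next consider a step that raises $\lambda_i$ by $1$ and lowers $\lambda_{N+1-i}$ by $1$. Put
$z=x_i+\frac1{2N}$. As in \eqref{eq:r}, the step changes $\ln\phi_\lambda$ by
\[
-\cG_x'(z)+\cG_x'(-z)+O(N^{-2})=-2G[a,\hat\rho_x](z)+O(N^{-2}).
\]
The step changes integrals of analytic functions against $\hat\rho_x$ by $O(N^{-2})$. So by
\eqref{eq:dPhi} and Taylor's formula, $N^2\Phi$ changes by the same amount up to $O(N^{-2})$.

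Finally, from either configuration we can reach the one with parts
$\max(\lambda_i,\lambda_i')$, $i\le m$, by such steps. If we always raise the first part that
is too small, all the intermediate configurations are admissible.
\end{proof}

\section{Double scaling limit on the lattice}\label{sec:lattice}

We now prove Theorem~\ref{th:W}. We work on $J=[-R,R]$ with $\Lambda_N=\mathbb{L}/N$, and in
the space $\cH=\cH_{1/2}$. Functions holomorphic for $|z|<3R$ are bounded functionals on
$\cH$, and the Cauchy transform maps $\cH$ boundedly into our Banach algebra.

\subsection{The critical area}\label{sec:crit}

The effective potential is the even solution of the self-consistency equation
\begin{equation}\label{eq:self}
V=\frac Aa\,\cG[a,\rho_V].
\end{equation}
At $a=0$ the right side is $Ax^2/2$, whatever $V$ is. The implicit function theorem gives a
solution which is analytic in $(A,a)$ near $(\pi^2,0)$. We set $a=A/L$ and denote the
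solution and its equilibrium density by $V_A$ and $\rho_A$. By \eqref{eq:Gexp},
\[
V_A'(x)=A(1+a/4)\,x+O(a^2).
\]
So for large $L$ the potential $V_A$ is strictly convex, and $\rho_A$ is an analytic
perturbation of a semi-circle. It has a unique maximum, which lies at $0$ and is
nondegenerate, and
\[
\rho_A(0)=\frac1\pi\sqrt{A(1+a/4)}+O(L^{-2}),\qquad
\partial_A\rho_A(0)=\frac1{2\pi\sqrt A}+O(L^{-1}).
\]
We define $A_c$ by $\rho_{A_c}(0)=1$. We put $a_c=A_c/L$ and
\begin{align*}
\gamma_L&=\frac{2\pi\,\partial_A\rho_A(0)}{(\pi|\rho_A''(0)|)^{1/3}}\bigg|_{A=A_c},\\
f_L(A)&=\iint\ln|x-x'|\,d\rho_A\,d\rho_A+L\,\Phi(A/L,\rho_A).
\end{align*}
Then $A_c$ and $\gamma_L$ have the expansions stated in Theorem~\ref{th:W}, and $f_L$ is
analytic near $A_c$.

From now on $A=A_c-s_N/(\gamma_LN^{2/3})$ with $s_N\to s$. Treating all such sequences gives
the uniformity in Theorem~\ref{th:W}. The potentials $V_A$ satisfy \eqref{eq:s}. By
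Theorem~\ref{th:gas} and \eqref{eq:Zc},
\begin{equation}\label{eq:ZdA}
\Zd(V_A)=\Zc(V_{A_c})\,e^{N^2(\mathcal{E}(V_A)-\mathcal{E}(V_{A_c}))}\big(F_2(s)+o(1)\big).
\end{equation}
Lemma~\ref{lem:CLT} applies to $\delta=N(\hat\rho_x-\rho_A)$, and the law of
$\delta_\infty$ does not depend on $s$.

\subsection{A reference configuration}

Define $q(v)$ for $0\le v<\frac12$ by $\int_0^{q(v)}\rho_A=v$. Let $x^*=x^*(A)$ be the
symmetric configuration with
\[
\lambda_i^*=\Big\lfloor N\max_{0\le v\le v_i}(q(v)-v)\Big\rfloor+\max(K-i,0),\qquad
v_i=\frac{N+1-2i}{2N},\quad i\le m .
\]
It is admissible. Since $q(v)-v=\int_0^{q(v)}(1-\rho_A)$, the maximum exceeds $q(v_i)-v_i$ by
at most $\int\max(\rho_A-1,0)$. In our window this integral is $O(1/N)$. Hence
$\delta^*=N(\hat\rho_{x^*}-\rho_A)$ satisfies $\delta^*(f)=O(\Lip f)$. In particular
$\delta^*$ stays in a compact subset of $\cH$.

The $L^1$ distance between $\rho_A$ and $\rho_{A_c}$ is $O(N^{-2/3})$. Therefore
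$\sum_i|\lambda_i^*(A)-\lambda_i^*(A_c)|=O(N^{4/3})$, and Lemma~\ref{lem:rem} gives
\begin{equation}\label{eq:Rconst}
\mathcal{R}_N(a,x^*(A))=\mathcal{R}_N^c+o(1),\qquad
\mathcal{R}_N^c=\mathcal{R}_N(a_c,x^*(A_c)).
\end{equation}
Introduce the bounded real bilinear form on $\cH$
\[
Q(\mu,\nu)=-\nu\big(\partial_\mu\cG[a_c,\rho_{A_c}]\big).
\]
By \eqref{eq:dPhi}, on even measures it is the Hessian of $\Phi$. We expand $\Phi$ around
$\rho_A$ and use $V_A=L\,\cG[a,\rho_A]$. The terms linear in $\delta^*$ cancel, and
\eqref{eq:Rconst} gives
\begin{align}
\mathcal{N}&:=\tilde\phi(x^*)^L\,e^{N\sum_iV_A(x_i^*)}\nonumber\\
&=\exp\Big(L\mathcal{R}_N^c+N^2\big(f_L(A)-\mathcal{E}(V_A)\big)
+\frac L2Q(\delta^*,\delta^*)+o(1)\Big).\label{eq:Nref}
\end{align}

\subsection{The effective interaction}

We now compare an arbitrary configuration $x$ in $J_1$ with $x^*$. Note that
$\langle\cdot\rangle_{x^*}$ is a probability measure, invariant under $\eta\to-\eta$. In
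particular $\cG_{x^*}$ is real on the real axis. For $\mu$ in the complexification of $\cH$,
put
\[
X_\mu=\sum_k\int\ln(1+ix\eta_k)\,d\mu(x),\qquad
\Psi_N(\mu)=\big\langle\exp\big(\langle X_\mu\rangle_{x^*}-X_\mu\big)\big\rangle_{x^*}.
\]
For $\mu=\delta-\delta^*$, the definition of $\tilde\phi$ gives the exact identity
\begin{equation}\label{eq:exact}
\tilde\phi(x)=\tilde\phi(x^*)\,e^{-N\mu(\cG_{x^*})}\,\Psi_N(\mu).
\end{equation}
Here $X_\mu$ is a linear statistic of the $\eta_k$ with Lipschitz constant at most
$C\|\mu\|$, and $|\eta_k|\le a/c_1$. By \eqref{eq:subG},
\begin{equation}\label{eq:dom}
|\Psi_N(\mu)|\le e^{Ca^2\|\mu\|^2},\qquad
\bar\phi(x)\le\tilde\phi(x^*)\,e^{-N\mu(\cG_{x^*})}\,e^{Ca^2\|\mu\|^2}.
\end{equation}

\begin{lemma}\label{lem:Psi}
The form $Q$ is symmetric, and $\Psi_N(\mu)\to e^{Q(\mu,\mu)/2}$ uniformly on compact subsets
of $\cH$.
\end{lemma}

\begin{proof}
The $\Psi_N$ are entire, and by \eqref{eq:dom} they are uniformly bounded on bounded sets.
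Every subsequence therefore has a further subsequence along which $\delta^*$ converges, and
$\Psi_N$ converges with its derivatives, uniformly on compact sets, to an entire function
$\Psi$. Since $\Psi_N(0)=1$, there is a fixed ball around $0$ on which $|\Psi_N|\ge\frac12$.

Take a real $\mu$ in the interior of this ball. By Lemma~\ref{lem:CLT}, $\delta_\infty$ has
full support. So there are lattice configurations $x$ in $J$ with
$\mu_N=\delta-\delta^*\to\mu$. Adding $\max(K-i,0)$ to each $\lambda_i$ makes them
admissible, and changes $\mu_N$ by $O(K^2/N)$ only. By \eqref{eq:exact} and \eqref{eq:dom},
they satisfy the hypothesis of Lemma~\ref{lem:sol} with a fixed $\kappa$. For every
$\nu\in\cH$, that lemma gives
\begin{align*}
\partial_\nu\ln\Psi_N(\mu_N)&=\langle X_\nu\rangle_{x^*}-\langle X_\nu\rangle_x
=-N\nu(\cG_x-\cG_{x^*})\\
&=-N\nu\big(\cG[a,\hat\rho_x]-\cG[a,\hat\rho_{x^*}]\big)+O(1/N)\longrightarrow Q(\mu,\nu).
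\end{align*}
Thus $\partial_\nu\ln\Psi(\mu)=Q(\mu,\nu)$ for all small real $\mu$. It follows that $Q$ is
symmetric and that $\Psi(\mu)=e^{Q(\mu,\mu)/2}$ near $0$. By analyticity this holds
everywhere. The limit does not depend on the subsequence.
\end{proof}

\subsection{Summation over the representations}

By Lemma~\ref{lem:sol}, applied to $x^*$, and by \eqref{eq:self},
\[
N\mu(V_A-L\cG_{x^*})=LQ(\delta^*,\mu)+o(1)\|\mu\| .
\]
We combine this with \eqref{eq:exact} and Lemma~\ref{lem:Psi}. Uniformly for $\delta$ in
compact subsets of $\cH$,
\begin{equation}\label{eq:lim}
\mathcal{N}^{-1}\tilde\phi(x)^L\,e^{N\sum_iV_A(x_i)}
=\exp\Big(\frac L2Q(\delta,\delta)-\frac L2Q(\delta^*,\delta^*)\Big)+o(1).
\end{equation}
Since $La^2\le11a$, the bound \eqref{eq:dom} gives, for all $x$ in $J$,
\begin{equation}\label{eq:UI}
\mathcal{N}^{-1}\bar\phi(x)^L\,e^{N\sum_iV_A(x_i)}\le C'e^{Ca\|\delta\|^2}.
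\end{equation}
Here $C$ is absolute and $C'$ does not depend on $N$. We choose $L_0$ so large that
$2Ca\le c_{1/2}$, the constant of Lemma~\ref{lem:CLT}. The right side of \eqref{eq:UI} is
then bounded in $L^2$ for the discrete gas with potential $V_A$.

Let $k_N$ be the constant, independent of $A$, for which
$\sum_{x\subset J}d_\lambda^2e^{-N\sum V_A(x_i)}=k_N\Zd(V_A)$. By \eqref{eq:UI} and the second
part of Lemma~\ref{lem:conf},
\[
\sum_\lambda d_\lambda^2\,\bar\phi(x)^L=O\big(k_N\,\mathcal{N}\,\Zd(V_A)\big).
\]
By Lemma~\ref{lem:conf} again, we may replace $\phi_\lambda$ by $\tilde\phi(x)$ in
\eqref{eq:char} and keep only the configurations in $J$. The error is $O(e^{-N})$ times this
sum. Now \eqref{eq:lim}, \eqref{eq:UI} and Lemma~\ref{lem:CLT} give
\[
Z_{N,L}(A)=k_N\,\mathcal{N}\,\Zd(V_A)\,e^{-LQ(\delta^*,\delta^*)/2}
\Big(\E\,e^{LQ(\delta_\infty,\delta_\infty)/2}+o(1)\Big).
\]
The expectation is finite, positive and independent of $s$. We insert \eqref{eq:ZdA} and
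\eqref{eq:Nref}. The terms $\mathcal{E}(V_A)$ and $Q(\delta^*,\delta^*)$ cancel, and we obtain
\eqref{eq:main} with
\[
C_{N,L}=k_N\,\Zc(V_{A_c})\,e^{-N^2\mathcal{E}(V_{A_c})+L\mathcal{R}_N^c}\;
\E\,e^{LQ(\delta_\infty,\delta_\infty)/2}.
\]
This proves Theorem~\ref{th:W}. \qed

\section{Conclusion}

We have shown that the Tracy-Widom crossover at the Douglas-Kazakov transition does not
require a determinantal partition function. It comes from a small neighbourhood of the point
where the equilibrium density reaches the density of the lattice. The smooth fluctuations of
the gas remain Gaussian and do not feel this point, so the interactions considered here only
shift the effective potential and multiply the partition function by a constant. This gave
the crossover for one-cut regular gases with repulsive analytic pair interactions, for
$q$-deformed Yang-Mills theory, and for Wilson's action on every sufficiently fine lattice of
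the sphere.

Our proof does not cover small $L$. We used the smallness of $a$ to confine the auxiliary
gas, to solve \eqref{eq:G} and \eqref{eq:self}, and in \eqref{eq:UI}. Lemmas~\ref{lem:aux}
and~\ref{lem:rec} are exact at every coupling, so they may be a starting point for coarse
lattices. Other plaquette actions, and other gauge groups, also remain to be treated.

\end{document}
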